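# On the Growth Order of the Optimal Value Function of a Linearly Perturbed Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi(c)=\min\{\frac12x^TDx+c^Tx: Ax\geqslant b\}$, where $D$ is symmetric and the feasible set is a fixed polytope in $R^n$ with nonempty interior, given by $m$ inequalities. If $\varphi$ is piecewise linear-quadratic, then locally it departs from each supporting affine function at least quadratically in the distance to the contact set. We determine how badly this can fail. The growth order is always a power of two, and it is at most 2 when $n\leqslant3$. For $n\geqslant4$ its largest possible value is exactly $2^{\,n-1-\lceil (n-3)/(m-n)\rceil}$. For supergradients in the interior of the polytope it is exactly $2^{\,n-1-\lceil (n-2)/(m-n)\rceil}$. For $n\geqslant 3$, every indefinite $D$ gives the order $2^{n-2}$ on a suitable polytope. We deduce the best exponent for the remainder in the first-order expansion of the convex envelope of a quadratic function at interior points of a polytope.

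**Mathematics Subject Classification:** 90C31; 90C20; 90C26

**Key words:** Convex envelope, Error bound, Growth order, Nonconvex quadratic programming, Optimal value function, Piecewise linear-quadratic property

## 1. Introduction

Given a symmetric matrix $D\in R^{n\times n}$, a matrix $A\in R^{m\times n}$ and a vector $b\in R^m$, we study the problem

$$\text{minimize } f(x,c):=\tfrac12x^TDx+c^Tx\quad\text{subject to } x\in\Delta:=\{x\in R^n:Ax\geqslant b\}. \tag{1.1}$$

*Throughout, $\Delta$ is bounded and has nonempty interior, and only $c$ is perturbed.* We write $\varphi(c)$ for the optimal value and $\mathrm{Sol}(c)$ for the solution set.

The function $\varphi$ is concave, and its superdifferential at $\bar c$ is $\mathrm{conv}\,\mathrm{Sol}(\bar c)$ (see [4]). For $\bar x\in\mathrm{conv}\,\mathrm{Sol}(\bar c)$ put

$$g(c)=\varphi(\bar c)+(c-\bar c)^T\bar x-\varphi(c)\geqslant0,\qquad Y=\{c:g(c)=0\}.$$

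The *growth order* $\kappa(\bar c,\bar x)$ is the infimum of the numbers $\kappa\geqslant1$ for which there is $\gamma>0$ with

$$g(c)\geqslant\gamma\,\mathrm{dist}(c,Y)^\kappa\quad\text{for all } c \text{ near }\bar c. \tag{1.2}$$

Thus (1.2) is an error bound for the Lagrangian dual problem $\max_c\{\varphi(c)-c^T\bar x\}$. The value of that problem is the convex envelope of $\frac12x^TDx$ over $\Delta$ at $\bar x$.

Lee, Tam and Yen [8] established the directional differentiability of the optimal value under linear perturbations. They also showed, with $n=2$ and $m=3$, that $\varphi$ need not be piecewise linear-quadratic (plq). Their example leaves open whether the quantitative consequences of the plq property survive. A basic one is quadratic growth: if $\varphi$ is plq, as it is for semidefinite $D$, then (1.2) holds with $\kappa=2$ (see [10]).

Our purpose is to find exactly how much of this consequence remains. It holds for every problem with $n\leqslant3$, and it fails from $n=4$ on. Put

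$$d_0(n,m)=n-1-\left\lceil\frac{n-2}{m-n}\right\rceil,\qquad d_1(n,m)=n-1-\left\lceil\frac{n-3}{m-n}\right\rceil. \tag{1.3}$$

For $n\geqslant4$ and $m>n$, the largest growth order of a problem (1.1) is $2^{d_1(n,m)}$. If $\bar x$ is required to lie in $\mathrm{int}\,\Delta$, it is $2^{d_0(n,m)}$. For instance, the order is at most 4 on a simplex of any dimension, whereas with one more inequality it can be exponential in $n$.

Powers of two are familiar in the theory of error bounds. Wang and Pang [14] obtained the exponent $2^{-d}$ for systems of convex quadratic inequalities, where $d$ is a degree of singularity. Sturm [13] did the same for linear matrix inequalities, using facial reduction [2]. These are the closest earlier results, and the iterated square roots and the test curve in Section 3 follow their pattern. In the worst-case systems of that theory the inequalities can be chosen independently. Here all pieces of $\varphi$ come from one matrix on the faces of one polytope, and $c$ ranges over the whole space. This coupling causes both the threshold $n=4$ and the dependence on $m$.

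Explicit exponents for general parametric polynomial systems are given in [9]. Growth in the variable $x$, as opposed to $c$, is always at least quadratic [11]. The difference-of-convex property of the optimal value is treated in [12], and bivariate convex envelopes in [7]. We know of no earlier example in which the growth order of $\varphi$ exceeds 2.

Section 2 collects auxiliary results. Section 3 gives a formula for the growth order, Section 4 bounds it, and Section 5 constructs problems that attain the bounds.

## 2. Auxiliary Results

Fix $\bar c$ and $\bar x$, and put $k=m-n\geqslant1$. By our assumption on $\Delta$, the map $(x,\xi)\mapsto Ax-\xi b$ is injective on $R^{n+1}$. Let $E\subset R^m$ be its image, and let $K=E\cap R^m_+$. The linear functional $\ell=\xi$ is positive on $K\setminus\{0\}$, and we identify $\Delta$ with $\{v\in K:\ell(v)=1\}$.

Let $Q$ be the quadratic form on $E$ that equals $f(\cdot,\bar c)-\varphi(\bar c)$ on $\Delta$, and let $Q(\cdot,\cdot)$ be its bilinear form. Then $Q$ is *copositive*, that is, nonnegative on $K$. The elements of
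$$Z=\{z\in K\setminus\{0\}:Q(z)=0\}$$
are called *zeros*. They are the positive multiples of the points of $\mathrm{Sol}(\bar c)$, so $\bar x$ is a sum of zeros.

Conversely, let $E\subset R^m$ be an $(n+1)$-dimensional subspace spanned by $K=E\cap R^m_+$. Any copositive form on it, together with a nonempty sum of zeros $\bar x$, comes from a problem (1.1). It suffices to take for $\ell$ the sum of the coordinates and to rescale $\bar x$. We shall construct examples in this form.

For $p\in K$, let $F(p)$ be the smallest face of $K$ containing $p$. Then
$$\mathrm{span}\,F(p)=F(p)+Rp=\{v\in E:\mathrm{supp}\,v\subset\mathrm{supp}\,p\}.$$
The *critical face* of a zero $z$ is $G(z)=\{v\in K:Q(z,v)=0\}$. Following Hildebrand [5], we call $z$ *minimal* if every zero in $F(z)$ is a multiple of $z$.

**LEMMA 2.1.** *Let $z\in Z$. Then $Q(z,\cdot)\geqslant0$ on $K$, and $G(z)$ is a face containing $F(z)$. The set $(Z\cap F(z))\cup\{0\}$ is a polyhedral convex cone. Every zero is a sum of minimal zeros, and up to scaling there are finitely many minimal zeros.*

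*Proof.* The first assertion follows from $Q(z+sv)\geqslant0$ for $v\in K$ and $s>0$. For $v\in\mathrm{span}\,F(z)$ we get $Q(z+sv)=s^2Q(v)$, so $Q$ is positive semidefinite on this span. The set in question is therefore the intersection of $F(z)$ with a subspace.

Let $z'$ span an extreme ray of this cone, and let $z''\in Z\cap F(z')$. For small $s>0$ the vector $z'-sz''$ belongs to the cone, so $z''$ is a multiple of $z'$. Hence $z'$ is minimal. Finally, a minimal zero is determined up to scaling by its face. □

**DEFINITION 2.1.** Define polyhedral convex cones $T_j$ and their lineality spaces $V_j=T_j\cap(-T_j)$ by

$$T_0=R\bar x+\mathrm{cone}\,Z,\qquad T_{j+1}=T_j+\sum_{z\in Z\cap V_j}G(z).$$

Since $K$ has finitely many faces, the sequence becomes constant. The least $d$ with $T_{d+1}=T_d$ is the *depth* of $(\bar c,\bar x)$.

**LEMMA 2.2.** *The following assertions hold.*

(i) *If a sum of elements of $T_j$ lies in $V_j$, then so does each summand.*

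(ii) *$V_j\subset\mathrm{span}\,F(\bar x)$.*

(iii) *If $z\in Z\cap V_j$ and $p\in G(z)\cap V_{j+1}$, then $\mathrm{span}\,F(p)\subset V_{j+1}$.*

(iv) *For $1\leqslant j\leqslant d-1$, the space $V_j$ contains a zero that is not in $V_{j-1}$.*

*Proof.* Assertion (i) holds in every convex cone. For (ii), note that $T_j\subset K+R\bar x$, so the elements of $V_j$ vanish outside $\mathrm{supp}\,\bar x$. In (iii) we have $\mathrm{span}\,F(p)\subset G(z)+Rp\subset T_{j+1}$. If (iv) failed, we would have $T_{j+1}=T_j$. □

The polar of a cone $T$ is denoted by $T^\circ$. The next lemma is a form of the second-order sufficient condition of quadratic programming (cf. [3]).

**LEMMA 2.3.** *Let $Q'$ be any quadratic form on $E$, and let $z\in K$. Suppose that $Q'(z)=0$, that $Q'(z,\cdot)\geqslant0$ on $K$, and that $Q'\geqslant0$ on $G=\{v\in K:Q'(z,v)=0\}$. Then there are a neighborhood $U$ of $z$ and $\rho>0$ such that $y\leqslant\frac12Q'$ on $U\cap K$ for all $y\in G^\circ$ with $\|y\|\leqslant\rho$. In particular, $Q'\geqslant0$ on $U\cap K$.*

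*Proof.* Write $x\in K$ as $x'+x''$, where $x'$ is the projection of $x$ onto $G$. Hoffman's bound [6] gives $\|x''\|\leqslant CQ'(z,x)$. Both $\|x''\|$ and $\|x'-z\|$ are at most $\|x-z\|$. Hence, for $x$ near $z$,

$$Q'(x)=Q'(x')+2Q'(z,x)+2Q'(x'-z,x'')+Q'(x'')\geqslant Q'(z,x).$$

Since $y(x)\leqslant y(x'')\leqslant C\|y\|Q'(z,x)$, we may take $\rho=1/(2C)$. □

**LEMMA 2.4.** *If a linear functional $y$ is nonpositive on $Z$, then there is $C$ such that $ay\leqslant\frac12Q+Ca^2$ on $\Delta$ for all small $a>0$.*

*Proof.* By [8, Lemmas 2.4 and 2.5], $\varphi$ is the minimum of finitely many functions, each quadratic on a polyhedron and equal to $+\infty$ outside it. Up to an affine term, $\mu(a)=\min_\Delta(Q-2ay)$ is the restriction of $\varphi$ to a ray. So $\mu$ is a polynomial of degree at most two for small $a\geqslant0$. We have $\mu(0)=0$, and the right derivative at 0 is $\min_{Z\cap\Delta}(-2y)\geqslant0$ by [4]. Thus $\mu(a)\geqslant-2Ca^2$ for some $C$. □

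## 3. A Formula for the Growth Order

**THEOREM 3.1.** *Let $d$ be the depth of $(\bar c,\bar x)$. Then $\kappa(\bar c,\bar x)=2^d$, and (1.2) holds with $\kappa=2^d$. If $T_d=E$, then $Y=\{\bar c\}$.*

*Proof.* Linear functionals on $E$ are affine functions on $\Delta$. Put

$$\mathcal M=\{y\in E^*:y\leqslant Q\text{ on }\Delta\},\qquad \mathcal M_0=\{y\in\mathcal M:y(\bar x)=0\}.$$

The function $y(x)=-t-u^T(x-\bar x)$ belongs to $\mathcal M$ if and only if $t\geqslant g(\bar c+u)$. So $\mathcal M$ is the epigraph of $g(\bar c+\cdot)$, and $\mathcal M_0$ is $(Y-\bar c)\times\{0\}$. For $\kappa\geqslant1$, condition (1.2) is therefore equivalent to

$$\mathrm{dist}(y,\mathcal M_0)^\kappa\leqslant C|y(\bar x)|\quad\text{for all } y\in\mathcal M\text{ near }0. \tag{3.1}$$

Below, $C$ denotes various constants independent of $y$.

*Step 1.* Let $y\in\mathcal M$ and $\varepsilon=-y(\bar x)\in[0,1]$, and put $\delta_j=\varepsilon^{2^{-j}}$. We claim that

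$$y(v)\leqslant C\delta_j\|v\|\qquad(v\in T_j). \tag{3.2}$$

It is enough to check this on a fixed finite set of generators. For $j=0$ it holds because $y\leqslant0$ on $Z$.

Assume (3.2) for $j$, and let $z\in Z\cap V_j\cap\Delta$ and $v\in G(z)\cap\Delta$. For $0<s\leqslant1$,
$$(1-s)y(z)+sy(v)\leqslant Q((1-s)z+sv)=s^2Q(v).$$
Also $-y(z)\leqslant C\delta_j$, because $-z\in T_j$. Hence $y(v)\leqslant sQ(v)+C\delta_j/s$. Taking $s=\delta_{j+1}$, or letting $s\downarrow0$ if $\varepsilon=0$, proves the claim.

In particular $\mathcal M_0\subset T_d^\circ$, which gives the last assertion of the theorem.

*Step 2.* We prove (3.1) for $\kappa=2^d$. Let $y'$ be the projection of $y$ onto $T_d^\circ$. By (3.2), $\|y-y'\|\leqslant C\delta_d$, so $y'\leqslant Q+C_1\delta_d$ on $\Delta$ for a constant $C_1$.

Every $z$ in the compact set $Z\cap V_d\cap\Delta$ satisfies $G(z)\subset T_{d+1}=T_d$. By Lemma 2.3, this set has an open neighborhood $U$ such that all sufficiently small elements of $T_d^\circ$ are at most $Q$ on $U\cap\Delta$.

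Choose $y^*$ in the relative interior of $T_d^\circ$. It is negative on $T_d\setminus V_d$, hence at all zeros in $\Delta\setminus U$. After multiplying $y^*$ by a small positive number, we have $y^*\leqslant Q$ on $U\cap\Delta$ and $y^*\leqslant Q-\beta$ on $\Delta\setminus U$, for some $\beta>0$.

For small $y$ put $\theta=C_1\delta_d/\beta\leqslant1$ and $y''=(1-\theta)y'+\theta y^*$. Then $y''\leqslant Q$ both on $U\cap\Delta$ and on $\Delta\setminus U$. Moreover $y''(\bar x)=0$, because $y''\in T_d^\circ$. Thus $y''\in\mathcal M_0$ and $\|y-y''\|\leqslant C\delta_d$.

*Step 3.* Let $d\geqslant1$. We show that no smaller exponent works. For $0\leqslant j\leqslant d-1$, choose $y_j$ in the relative interior of $T_j^\circ$. Since $T_d^\circ$ is a proper closed subset of $T_{d-1}^\circ$, we can arrange that $y_{d-1}\notin T_d^\circ$. Put $y_{-1}=-\ell$. With a constant $M$ to be chosen, define

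$$a_{d-1}=s,\qquad a_{j-1}=Ma_j^2,\qquad y^s=\sum_{j=-1}^{d-1}a_jy_j .$$

As $s\downarrow0$, we have $|y^s(\bar x)|=a_{-1}=O(s^{2^d})$. On the other hand, $\mathrm{dist}(y^s,\mathcal M_0)\geqslant\mathrm{dist}(y^s,T_d^\circ)$, which is at least a positive multiple of $s$. It remains to show that $y^s\in\mathcal M$ for small $s$.

Take $z\in Z\cap\Delta$. Let $j\leqslant d-1$ be the least index with $z\in V_j$, and put $j=d$ if there is none. Then $y_i(z)<0$ for all $i<j$. So there are $\beta_z>0$ and a neighborhood $U_z$ of $z$, both independent of $M$, such that on $U_z\cap\Delta$
$$\sum_{i<j}a_iy_i\leqslant-\beta_za_{j-1}.$$
If $j=d$, this gives $y^s\leqslant Q$ there.

Let $j<d$. The functional $\sum_{i>j}a_iy_i$ lies in $T_{j+1}^\circ\subset G(z)^\circ$ and tends to 0. Shrink $U_z$ as in Lemma 2.3, and apply Lemma 2.4 to $y_j$. For small $s$ we obtain

$$y^s\leqslant-\beta_zMa_j^2+\left(\tfrac12Q+Ca_j^2\right)+\tfrac12Q\quad\text{on } U_z\cap\Delta.$$

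Finitely many sets $U_z$ cover $Z\cap\Delta$. Choose $M$ so that $\beta_zM\geqslant C$ for each of them. On the rest of $\Delta$ the form $Q$ is bounded away from 0. Hence $y^s\in\mathcal M$ for small $s$. □

**REMARK 3.1.** In Example 4.1 of [8], the point $\bar c=(0,2)$ lies on the parabola that destroys the plq property. The solutions are the vertex $(0,0)$ and the point $(-2,2)$, which is interior to an edge. At their midpoint, $\dim V_0=2$ and $T_1=E$. The growth order there is 2.

## 4. Upper Bounds

**THEOREM 4.1.** *If $n\leqslant3$, then $\kappa(\bar c,\bar x)\leqslant2$. If $n\geqslant4$, then $\kappa(\bar c,\bar x)\leqslant2^{d_1(n,m)}$. If $n\geqslant3$ and $\bar x\in\mathrm{int}\,\Delta$, then $\kappa(\bar c,\bar x)\leqslant2^{d_0(n,m)}$.*

Put $S=\mathrm{supp}\,\bar x$, $E'=\mathrm{span}\,F(\bar x)$ and $n'=\dim E'-1$. Codimensions will be taken in $E'$. Let $d'=d$ if $\bar x\in\mathrm{int}\,\Delta$, and $d'=d-1$ otherwise.

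By Lemma 2.2, the spaces $V_0,\dots,V_{d-1}$ increase strictly within $E'$. If $\bar x$ is interior, then $V_{d-1}\neq E=E'$, since $T_{d-1}\ne T_d$. In both cases,

$$\mathrm{codim}\,V_j\geqslant d'-j\qquad(j\geqslant0). \tag{4.1}$$

Write $E=\ker B$, where $B$ has $k-1$ rows. For an index set $I$, let $x^I$ be the vector obtained from $x$ by replacing the coordinates outside $I$ by 0.

**LEMMA 4.1.** *Let $p_1,\dots,p_r\in K$ have supports whose union is $S$, and let $V$ be a subspace of $E'$ containing every $F(p_i)$. Put $I_i=\mathrm{supp}\,p_i\setminus\bigcup_{h<i}\mathrm{supp}\,p_h$ and $\pi(x)=(Bx^{I_1},\dots,Bx^{I_r})$ for $x\in E'$. Then*
$$\mathrm{codim}\,V\leqslant(r-1)(k-1)-\dim\pi(V).$$

*Proof.* The $r$ components of $\pi(x)$ add up to $Bx=0$, so $\mathrm{rank}\,\pi\leqslant(r-1)(k-1)$. If $\pi(x)=0$, then each $x^{I_i}$ lies in $\mathrm{span}\,F(p_i)$, and so $x\in V$. Therefore $\mathrm{codim}\,V=\mathrm{rank}\,\pi-\dim\pi(V)$. □

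**LEMMA 4.2.** *If $d\geqslant2$, then there is an integer $\tau\geqslant1$ such that $\dim V_1\geqslant\tau+3$ and $d'-1\leqslant\tau(k-1)$.*

*Proof.* Write $\bar x$ as a sum of minimal zeros. They all lie in $V_0$. Select among them $z_1,\dots,z_t$ whose supports form an irredundant cover of $S$. Each $z_i$ then has a *private* coordinate, at which the others vanish. So the $z_i$ are linearly independent.

By Lemmas 2.1 and 2.2, there is a minimal zero $z\in V_1\setminus V_0$. It follows that $\dim V_1\geqslant t+1$. Also $t\geqslant2$, since otherwise $z\in F(z_1)$. Lemma 2.2(iii) and Lemma 4.1 give

$$d'-1\leqslant\mathrm{codim}\,V_1\leqslant(t-1)(k-1). \tag{4.2}$$

If $\dim V_1\geqslant t+2$, we can take $\tau=t-1$.

Suppose from now on that $\dim V_1=t+1$, so that $V_0=\mathrm{span}\{z_1,\dots,z_t\}$. We show that $\tau=t-2$ works. Looking at private coordinates, we see that $K\cap V_0=\mathrm{cone}\{z_1,\dots,z_t\}$. Consequently, the critical face of any zero in $V_0$ is contained in some $G(z_i)$.

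We look for $w\in K$ with $w+z\in V_0$. Any such $w$ has $Q(w)>0$, because otherwise $-z\in T_0$ and $z\in V_0$. There are two cases.

(a) *Some $z_i$, say $z_1$, does not span an extreme ray of $K$.* The space $\mathrm{span}\,F(z_1)$ lies in $V_1$ and meets $V_0$ only in $Rz_1$. So it has dimension two, and it contains a vector congruent to $-z$ modulo $V_0$. Adding a large multiple of $z_1$, we obtain a suitable $w\in F(z_1)$.

(b) *Every $z_i$ spans an extreme ray.* The vector $-z\in T_1$ is a sum of a multiple of $\bar x$, of zeros, and of elements of the faces $G(z_i)$. All summands lie in $V_1$. Since $V_0$ is a hyperplane in $V_1$, some summand is congruent to a negative multiple of $z$. That summand is not a zero. After scaling and renumbering, it gives a suitable $w\in G(z_1)$.

In both cases $w\in G(z_1)$ and $w+z=\sum_i\alpha_iz_i$ with $\alpha_i\geqslant0$. Put $J=\{i\geqslant2:\alpha_i>0\}$ and $a=\sum_{i\in J}\alpha_iz_i$. Then

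$$0<Q(w)=Q(w-\alpha_1z_1)=Q(a-z)\leqslant Q(a).$$

Hence $|J|\geqslant2$, and so $\tau=t-2\geqslant1$. This finishes the proof if $d'=1$.

Let $d'\geqslant2$. Then $k\geqslant2$ by (4.2). In view of (4.1), it suffices to prove

$$\mathrm{codim}\,V_2<\tau(k-1). \tag{4.3}$$

Put $p=z_1+w$, and consider the list consisting of $p$, then $z$, then the $z_i$ with $i\notin J\cup\{1\}$. It has at most $\tau+1$ members, and their supports cover $S$. Their faces lie in $V_2$ by Lemma 2.2(iii).

Suppose that (4.3) fails. Lemma 4.1, applied to this list, gives $\pi(V_2)=0$. For $i\in J$, the vector $z_i$ is supported in $I_1\cup I_2$ and $\pi(z_i)=0$. Therefore
$$z_i=v_i+u_i,\qquad v_i=z_i^{I_1}\in F(p),\quad u_i=z_i^{I_2}\in F(z).$$
Here $v_i\neq0$, because $z$ is minimal and $z\notin V_0$.

In case (b), extremality forces $u_i=0$ for all $i\in J$. Then $\mathrm{supp}\,z\subset\mathrm{supp}\,p$, so $z$ can be removed from the list. Lemma 4.1 now gives (4.3), a contradiction.

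In case (a), $F(p)=F(z_1)$ is two-dimensional. All $v_i$ vanish at a private coordinate of $z_1$, so they are positive multiples of a single vector $v$. This vector belongs to $F(z_i)$ for every $i\in J\cup\{1\}$, and hence $Q(z_i,v)=0$ for these $i$. Moreover $Q(v)>0$, because $z_1$ is minimal. Since $w\in\mathrm{span}\{z_1,v\}$, we can write
$$z=\sum_{i\in J\cup\{1\}}\gamma_iz_i+\mu v .$$
The private coordinates show that $\gamma_i\geqslant0$, and $\mu\neq0$ because $z\notin V_0$. Thus $Q(z)\geqslant\mu^2Q(v)>0$, again a contradiction. □

*Proof of Theorem 4.1.* By Theorem 3.1 we have to bound $d$. All the claimed bounds on $d$ are at least 1, so assume $d\geqslant2$. Lemma 4.2 and (4.1) give $n'\geqslant3$ and

$$d'-1\leqslant n'-2-\tau,\qquad d'-1\leqslant\tau(k-1).$$

Multiply the first inequality by $k-1$ and add the second. This yields $k(d'-1)\leqslant(k-1)(n'-2)$, that is,
$$d'\leqslant n'-1-\lceil(n'-2)/k\rceil .$$
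The right-hand side is nondecreasing in $n'$.

If $\bar x$ is interior, then $n'=n$ and $d\leqslant d_0(n,m)\leqslant d_1(n,m)$. Otherwise $n'\leqslant n-1$ and $d=d'+1\leqslant d_1(n,m)$. Finally, $n\leqslant3$ would force $n'=n=3$ and $d\leqslant1$, contrary to our assumption. □

## 5. Problems Attaining the Bounds

We need copositive forms with prescribed zeros and critical faces. They will be obtained by penalization.

**LEMMA 5.1.** *Let $Q_0$ be copositive on $K$, with critical faces $G_0(z)$. Let $Q_1$ be a quadratic form that is nonnegative at the zeros of $Q_0$ and vanishes on only finitely many rays of these zeros. Suppose that, for each common zero $z$, we have $Q_1(z,\cdot)\geqslant0$ on $G_0(z)$, and that $Q_0$ vanishes on*
$$G_1(z):=\{v\in G_0(z):Q_1(z,v)=0\}.$$
*Then for large $M$ the form $Q=MQ_0+Q_1$ is copositive, its zeros are the common zeros, and $G(z)=G_1(z)$.*

*Proof.* Let $z$ be a common zero. Checking the extreme rays of $K$, we see that for large $M$ the functional $Q(z,\cdot)$ is nonnegative on $K$ and vanishes there exactly on $G_1(z)$. On that face $Q=Q_1\geqslant0$. By Lemma 2.3, $Q\geqslant0$ on $K$ near $z$.

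Near any other point of $K\setminus\{0\}$, the form $Q$ is positive for large $M$. Since $Q$ is nondecreasing in $M$ on $K$, compactness gives an $M_0$ for which it is copositive. For $M>M_0$, every zero of $Q$ is a zero of $Q_0$, and hence of $Q_1$. □

**EXAMPLE 5.1.** Fix $k\geqslant2$ and $\tau\geqslant1$, and put $L=\tau(k-1)$. The coordinates are $h_0,h_1$ and $x_{\alpha,j}$, with *letters* $\alpha\in\{0,\dots,\tau\}$ and *positions* $j\in\{1,\dots,k\}$. Let $E$ be the subspace on which the $k$ sums $\sum_\alpha x_{\alpha,j}$ are equal. Then
$$K=\mathrm{cone}\{e_0,e_1\}+\mathrm{cone}\,\Pi,$$
where $e_0,e_1$ are the unit vectors of $h_0,h_1$ and $\Pi$ is a product of $k$ simplices.

We identify the vertices of $\Pi$ with the words of length $k$. Two words are adjacent if they differ in exactly one position $j$. If their letters there are $\alpha$ and $\beta$, we call $(j,\{\alpha,\beta\})$ the *direction* of the edge.

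*The words.* A *step word* is a word $\alpha^j\beta^{k-j}$ with $\alpha\neq\beta$ and $1\leqslant j\leqslant k-1$. Its *cut* is $j$, and its *mirror* is $\beta^j\alpha^{k-j}$. As vectors, a step word and its mirror add up to $\alpha^k+\beta^k$.

We define step words $w_1,\dots,w_L$, and we let $z_l$ be the mirror of $w_l$. The indices are divided into $\tau$ consecutive stages of length $k-1$. The cut runs through $1,\dots,k-1$ in odd stages and through $k-1,\dots,1$ in even stages. The rules are as follows.

- The first word is $w_1=1\,0^{k-1}$.
- Within a stage, $w_{l+1}$ is obtained from $z_l$ by changing one letter so that the cut moves by one place.
- At the end of stage $i<\tau$, the word $z_l$ is $\beta^{k-1}\alpha$ if $i$ is odd and $\alpha\beta^{k-1}$ if $i$ is even. We obtain $w_{l+1}$ by replacing this letter $\alpha$ by $i+1$.

For $k=3$, the sequence $w_1,z_1,w_2,z_2,\dots$ begins $100,\,011,\,001,\,110,\,112,\,221,\,211,\,122$.

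Stage $i$ uses the letter $i$ and one smaller letter. These pairs form a tree on the letters. Let $\mathcal W$ consist of the constant words and all $w_l,z_l$. Its nonconstant members are exactly the step words whose two letters are adjacent in the tree.

For $2\leqslant l\leqslant L$, let $(j_l,\{\alpha_l,\beta_l\})$ be the direction of the edge $[z_{l-1},w_l]$. We call these directions *marked*. They are pairwise distinct. Let $\Gamma\subset\Pi$ consist of the points of $\mathcal W$ and of the edges with marked direction that have both ends in $\mathcal W$. We claim that the edges of $\Gamma$ are

$$[z_{l-1},w_l]\ \ (2\leqslant l\leqslant L)\quad\text{and}\quad[w_{l-1},z_l]\ \ (l-1,\ l\text{ in the same stage}). \tag{5.1}$$

Indeed, if two words of $\mathcal W$ differ only in a position $j$ with $1<j<k$, they are step words with the same first and last letters and with cuts $j-1$ and $j$. This gives the two mirror edges in (5.1). If they differ only in an end position, their remaining $k-1$ letters all equal some $\beta$. The two letters of a marked direction in an end position have distance two in the tree, and $\beta$ must be their unique common neighbor. So the edge is $[z_{l-1},w_l]$.

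By (5.1), $\Gamma$ is a disjoint union of paths, and the constant words are isolated in it.

*The first form.* For a step word $\sigma=\alpha^j\beta^{k-j}$ put $\mu_\sigma=x_{\alpha,j}x_{\beta,j+1}$. For $\sigma=\alpha^k$ put $\mu_\sigma=x_{\alpha,1}x_{\alpha,k}$. On the set of step words and constant words, $\mu_\sigma$ is the indicator function of $\sigma$. With $N_{ij}=\sum_{\alpha\neq\beta}x_{\alpha,i}x_{\beta,j}$, define

$$N=\sum_{j=1}^{k-1}N_{j,j+1}-N_{1k}+\sum_{\text{step words }\sigma\notin\mathcal W}\mu_\sigma,\qquad Q_0=N+\sum_{(j,\{\alpha,\beta\})\text{ not marked}}x_{\alpha,j}x_{\beta,j}.$$

The first two terms of $N$ are those of a cycle inequality (cf. [1]). At a word, they count the changes of letter and subtract one if the first and last letters differ. So $N$ is nonnegative at all words and vanishes exactly at those of $\mathcal W$.

The form $N$ is affine on each simplex factor. Hence its value at $x\in\Pi$ is an average, with positive weights, of its values at the vertices of the smallest face containing $x$. It follows that $Q_0\geqslant0$ on $\Pi$. Moreover, $Q_0(x)=0$ exactly when all vertices and edges of that face belong to $\Gamma$. As $\Gamma$ has no cycle, the zero set of $Q_0$ in $\Pi$ is $\Gamma$.

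The derivative of $Q_0$ at $\sigma\in\mathcal W$ along an edge $[\sigma,\sigma']$ is $N(\sigma')$ if the direction is marked, and $N(\sigma')+1$ otherwise. Therefore

$$\text{this derivative is zero along the edges of }\Gamma\text{ and positive along all other edges.} \tag{5.2}$$

*The second form.* Put $\gamma_l=4k^2(L+1-l)$ and

$$q=\mu_{0^k}+\mu_{1^k}+\sum_{l=1}^L\gamma_l\mu_{w_l}-\sum_{l=2}^L\gamma_l\,x_{\alpha_l,j_l}x_{\beta_l,j_l}.$$

Then $q(0^k)=q(1^k)=1$ and $q(w_l)=\gamma_l$, while $q$ vanishes at the other words of $\mathcal W$. On the edges (5.1),

$$q((1-s)z_{l-1}+sw_l)=\gamma_ls^2,\qquad q((1-s)z_l+sw_{l-1})=4k^2s+\gamma_ls^2. \tag{5.3}$$

Let $H_0,H_1$ be the linear forms in $x$ whose values at a word $\sigma$ are

$$H_0(\sigma)=\lambda(\sigma_1)-4k\,|\{j\geqslant2:\sigma_j\neq0\}|,\qquad H_1(\sigma)=1-2\,|\{j:\sigma_j\neq1\}|.$$

Here $\lambda(0)=1$, $\lambda(1)=2k-3$, and $\lambda(\alpha)=-1$ for $\alpha\geqslant2$. We have $H_0(0^k)=H_1(1^k)=1$ and $H_0(w_1)=2k-3$. All other values of $H_0$ and $H_1$ at words are negative. Direct substitution shows that

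$$H_0+H_1\leqslant0\text{ on }\Pi,\text{ with equality only at }w_1. \tag{5.4}$$

Since $(2k-3)^2<4k^2$, formula (5.3) also gives, for $i=0,1$:

$$\text{if }x\in\Gamma\text{ and }H_i(x)>0,\text{ then }q(x)\geqslant H_i(x)^2,\text{ with equality only at }x=i^k. \tag{5.5}$$

Finally, define
$$Q_1=q(x)+(h_0-h_1)^2-2h_0H_0(x)-2h_1H_1(x).$$

**PROPOSITION 5.1.** *For large $M$, the form $Q=MQ_0+Q_1$ is copositive on $K$. Its zeros, up to scaling, and their critical faces are as follows.*

| zero | generators of the critical face |
|---|---|
| $\zeta_i:=e_i+i^k\quad(i=0,1)$ | $e_i,\ i^k$ |
| $\zeta_\alpha:=\alpha^k\quad(2\leqslant\alpha\leqslant\tau)$ | $\alpha^k$ |
| $z_0:=e_0+e_1$ | $e_0,\ e_1,\ w_1$ |
| $z_l\quad(1\leqslant l<L)$ | $z_l,\ w_{l+1}$ |
| $z_L$ | $z_L$ |

*Proof.* We verify the hypotheses of Lemma 5.1. The form $Q_0$ vanishes on $K$ exactly when $x$ is a nonnegative multiple of a point of $\Gamma$. Choose $i$ with $h:=h_i-h_{1-i}\geqslant0$. Then

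$$Q_1=\left[q(x)+h^2-2hH_i(x)\right]-2h_{1-i}(H_0+H_1)(x).$$

If $x=0$, this equals $h^2$, and we obtain the zero $z_0$. Let $x\in\Gamma$. By (5.3)–(5.5), both terms are nonnegative. The bracket vanishes only if $h=q(x)=0$, or if $x=i^k$ and $h=1$. In either case $x\neq w_1$, so the second term vanishes only if $h_{1-i}=0$. Thus the common zeros are those listed.

Let $z=z_l$ with $l\geqslant1$, or $z=\alpha^k$ with $\alpha\geqslant2$. By (5.2), $G_0(z)$ is generated by $e_0$, $e_1$ and the face of $\Pi$ whose edges at $z$ are the edges of $\Gamma$ at $z$. We have $Q_1(z,e_i)=-H_i(z)>0$. By (5.3), the derivative of $q$ at $z_l$ is zero towards $w_{l+1}$ and positive towards $w_{l-1}$, whenever these edges of $\Gamma$ exist. So $Q_1(z,\cdot)\geqslant0$ on $G_0(z)$, and $G_1(z)$ is the listed face.

For $z=\zeta_i$ with $i\leqslant1$, we have $G_0(z)=\mathrm{cone}\{e_0,e_1,i^k\}$. Here $Q_1(z,e_i)=Q_1(z,i^k)=0$, and $Q_1(z,e_{1-i})=-(H_0+H_1)(i^k)>0$.

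For $z=z_0$, we have $G_0(z)=K$ and $Q_1(z,\cdot)=-(H_0+H_1)$, so (5.4) applies.

The form $Q_0$ vanishes on each of the listed faces, and Lemma 5.1 completes the proof. □

**THEOREM 5.1.** *For all $n\geqslant3$ and $m>n$, there are a problem (1.1), a vector $\bar c$ and a point $\bar x\in\mathrm{int}\,\Delta\cap\mathrm{conv}\,\mathrm{Sol}(\bar c)$ such that $Y=\{\bar c\}$ and $\kappa(\bar c,\bar x)=2^{d_0(n,m)}$. For all $n\geqslant4$ and $m>n$, there is such a problem with a boundary point $\bar x$ and $\kappa(\bar c,\bar x)=2^{d_1(n,m)}$.*

*Proof.* In Example 5.1, put
$$E_r=\mathrm{span}\{e_0,e_1,0^k,\dots,\tau^k,z_1,\dots,z_r\}\qquad(0\leqslant r\leqslant L).$$
If $z_l$ belongs to stage $i$ and has cut $j$, then the functional $x_{i,j}-x_{i,j+1}$ vanishes on $E_{l-1}$ but not at $z_l$. This has two consequences. First, $\dim E_r=\tau+3+r$. Second, on $E_r$ we may delete $L-r$ of the $(\tau+1)k+2$ coordinates, because they duplicate others. Restricting $Q$ to $K\cap E_r$ therefore gives a problem with $n=\tau+2+r$ and $m=n+k$.

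Take $\bar x$ proportional to $\zeta_0+\dots+\zeta_\tau$. All its coordinates are positive, so it is an interior point. The zeros of the restricted problem are the multiples of $\zeta_0,\dots,\zeta_\tau,z_0,\dots,z_r$, and these vectors are linearly independent. Its critical faces are the intersections of the listed faces with $E_r$. Since $w_l+z_l\in E_0$, induction gives

$$T_0=\mathrm{span}\{\zeta_0,\dots,\zeta_\tau\}+\mathrm{cone}\{z_0,\dots,z_r\},$$
$$T_{l+1}=E_l+\mathrm{cone}\{z_{l+1},\dots,z_r\}\qquad(0\leqslant l\leqslant r).$$

Hence the depth is $d=r+1=n-1-\tau$. Moreover, $T_d$ is the whole space $E_r$, and $z_r\in V_d\setminus V_{d-1}$.

Now let $n\geqslant3$ and $m$ be given. If $k=m-n\geqslant2$, choose $\tau=\lceil(n-2)/k\rceil$ and $r=n-2-\tau$. Then $0\leqslant r\leqslant L$ and $d=d_0(n,m)$. If $m=n+1$, use Example 5.1 with two positions, $\tau=n-2$ and $r=0$. The cone $K\cap E_0$ is simplicial, so $n+1$ inequalities describe it, and $d=1=d_0(n,n+1)$. Theorem 3.1 now gives the first assertion.

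For the second assertion, start from the problem just constructed for $(n-1,m-1)$, of depth $d$. Let $H$ be the sum of the coordinates outside $\mathrm{supp}\,z_r$. There are only finitely many rays of zeros, so $z_r$ is minimal by Lemma 2.1. Thus $H$ is positive at all other zeros.

On the product of the cone with $R_+$, consider the form $Q(v)+2\xi H(v)+\xi^2$ and the point $(\bar x,0)$. The zeros are unchanged. So are their critical faces, except that the ray $\{0\}\times R_+$ is added to $G(z_r)$. Hence $T_0,\dots,T_d$ are unchanged, while $T_{d+1}$ contains this new ray. The depth is $d_0(n-1,m-1)+1=d_1(n,m)$. □

The largest value in Theorem 4.1 over all $m$ is $2^{n-2}$ when $n\geqslant3$. The next theorem shows that no assumption on $D$ alone, short of semidefiniteness, improves it.

**THEOREM 5.2.** *Let $n\geqslant3$, and let $D$ be any indefinite symmetric matrix of order $n$. Then there are a polytope $\Delta$, a vector $\bar c$ and a point $\bar x\in\mathrm{int}\,\Delta\cap\mathrm{conv}\,\mathrm{Sol}(\bar c)$ with $Y=\{\bar c\}$ and $\kappa(\bar c,\bar x)=2^{n-2}$.*

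*Proof.* The growth order is invariant under linear changes of variables and positive scaling of the objective. So we may assume that $\frac12x^TDx=x_1x_2+q'(x_3,\dots,x_n)$. Add the linear term $-x_3$. Scale $x_1,x_2$ by $\eta>0$ and the other variables by $\eta^2$, and divide by $\eta^2$. The objective becomes
$$q_\eta(x)=x_1x_2-x_3+\eta^2q'(x_3,\dots,x_n).$$
Denote its quadratic part by $\Theta_\eta$.

First let $\eta=0$, and put $z_i=(t,-t^2,-t^3,t^4,\dots,t^n)$ with $t=i+1$, for $0\leqslant i\leqslant n$. These points are affinely independent. They satisfy $q_0(z_i)=0$ and $\Theta_0(z_i-z_j)<0$ for $i\neq j$.

Let $U_i=\mathrm{span}\{z_1-z_0,\dots,z_i-z_0\}$. The space $U_3$ projects onto the first three coordinates. So for each $i$ it contains a vector $v$, with first two coordinates equal to 1, such that $\nabla q_0(z_i)^Tv=0$ and $\Theta_0(v)>0$.

For small $\eta>0$, move the $z_i$ slightly in the third coordinate so that $q_\eta(z_i)=0$. Affine independence, the negativity on differences, and the existence of a tangent vector in $U_3$ with $\Theta_\eta(v)>0$ all persist.

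For $2\leqslant i\leqslant n-1$, the hyperplane $\{v\in U_{i+1}:\nabla q_\eta(z_i)^Tv=0\}$ differs from $U_i$, because
$$\nabla q_\eta(z_i)^T(z_0-z_i)=-\Theta_\eta(z_0-z_i)>0.$$
So this hyperplane contains a vector $v_i\notin U_i$ with $\Theta_\eta(v_i)>0$.

Put $S_i=[z_i-sv_i,\,z_i+sv_i]$ for these $i$, and $S_i=\{z_i\}$ for $i=0,1,n$. Let $\Delta=\mathrm{conv}\bigcup_iS_i$, and let $Q$ be the homogenization of $q_\eta$. For $i\neq j$ we have $Q(z_i,z_j)=-\frac12\Theta_\eta(z_i-z_j)>0$. So for small $s$ the bilinear form is positive on $S_i\times S_j$. On $S_i$, the form $Q$ is positive except at $z_i$.

It follows that $Q$ is copositive, that its zeros are the multiples of the $z_i$, and that $G(z_i)=\mathrm{cone}\,S_i$. For $\bar x=(z_0+z_1+z_2)/3$ we obtain, in the homogeneous space,

$$T_j=\mathrm{span}\{z_0,\dots,z_{j+2}\}+\mathrm{cone}\{z_{j+3},\dots,z_n\}\qquad(0\leqslant j\leqslant n-2).$$

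Thus $d=n-2$ and $T_d=E$. By Lemma 2.2(ii), $\bar x$ is an interior point. Theorem 3.1 completes the proof. □

By conjugacy, these results control the remainder in the directional derivative of the convex envelope.

**COROLLARY 5.1.** *Let $n\geqslant3$ and $\kappa=2^{d_0(n,m)}$, and let $\Phi$ be the convex envelope of $\frac12x^TDx$ over $\Delta$. At every $\bar x\in\mathrm{int}\,\Delta$,*

$$0\leqslant\Phi(\bar x+h)-\Phi(\bar x)-\Phi'(\bar x;h)=O\big(\|h\|^{\kappa/(\kappa-1)}\big)\qquad(h\to0).$$

*For every $m>n$ there is an example, with $\Phi$ differentiable at $\bar x$, in which no larger exponent is valid.*

*Proof.* We have $\Phi(x)=\sup_c\{\varphi(c)-c^Tx\}$. The set $Y=-\partial\Phi(\bar x)$ is nonempty and compact. Every $\bar c\in Y$ gives the same function $g$, and

$$\Phi(\bar x+h)-\Phi(\bar x)=\sup_c\{-g(c)-c^Th\}. \tag{5.6}$$

By Theorems 3.1 and 4.1, compactness of $Y$ and convexity of $g$, there is $\gamma>0$ such that $g(c)\geqslant\gamma\min\{\rho,\rho^\kappa\}$, where $\rho=\mathrm{dist}(c,Y)$. So (5.6) is at most
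$$\max_{c\in Y}(-c^Th)+\sup_{\rho\geqslant0}\big(\rho\|h\|-\gamma\min\{\rho,\rho^\kappa\}\big).$$
The first term is $\Phi'(\bar x;h)$, and the second is $O(\|h\|^{\kappa/(\kappa-1)})$. The lower estimate follows from convexity.

In the first example of Theorem 5.1 we have $Y=\{\bar c\}$, so $\Phi$ is differentiable at $\bar x$. Suppose that the remainder is $O(\|h\|^\theta)$ with $\theta>\kappa/(\kappa-1)$. Then (5.6) gives $g(\bar c+u)\geqslant-u^Th-C\|h\|^\theta$ for small $h$. Maximizing over $h$ yields (1.2) with the exponent $\theta/(\theta-1)<\kappa$, which is impossible. □

## 6. Concluding Remarks

For objective perturbations over a polytope with nonempty interior, the growth order of the optimal value function is a power of two, and its worst case is now known exactly in terms of $n$ and $m$. The loss of the plq property found in [8] does not affect quadratic growth in up to three variables. In four variables, five inequalities can already give order 4 at a boundary point, and six can give it at an isolated dual solution. With $2n-2$ inequalities the order can reach $2^{n-2}$.

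Two cases remain open. For unbounded feasible sets, $Q$ may have zeros at infinity, and Definition 2.1 would have to take them into account. When $b$ is perturbed as well, the optimal value function is in general neither concave nor convex. Our examples still limit any error bound valid on its slices with $b$ fixed, but we do not know the sharp exponents for the joint function.

## References

1. Barahona, F. and Mahjoub, A.R. (1986), On the cut polytope, *Mathematical Programming* 36, 157–173.
2. Borwein, J.M. and Wolkowicz, H. (1981), Regularizing the abstract convex program, *Journal of Mathematical Analysis and Applications* 83, 495–530.
3. Contesse, L. (1980), Une caractérisation complète des minima locaux en programmation quadratique, *Numerische Mathematik* 34, 315–332.
4. Danskin, J.M. (1966), The theory of max-min, with applications, *SIAM Journal on Applied Mathematics* 14, 641–664.
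5. Hildebrand, R. (2014), Minimal zeros of copositive matrices, *Linear Algebra and its Applications* 459, 154–174.
6. Hoffman, A.J. (1952), On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49, 263–265.
7. Karmarkar, T. and Lucet, Y. (2026), Computing the convex envelope of bivariate piecewise linear-quadratic functions in linear time, arXiv:2609.19343.
8. Lee, G.M., Tam, N.N. and Yen, N.D. (2005), On the optimal value function of a linearly perturbed quadratic program, *Journal of Global Optimization* 32, 119–134.
9. Li, G., Mordukhovich, B.S., Nghia, T.T.A. and Pham, T.S. (2018), Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, *Mathematical Programming* 168, 313–346.
10. Li, W. (1995), Error bounds for piecewise convex quadratic programs and applications, *SIAM Journal on Control and Optimization* 33, 1510–1529.
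11. Luo, Z.-Q. and Sturm, J.F. (2000), Error bounds for quadratic systems, in *High Performance Optimization*, Kluwer, Dordrecht, 383–404.
12. Nouiehed, M., Pang, J.-S. and Razaviyayn, M. (2019), On the pervasiveness of difference-convexity in optimization and statistics, *Mathematical Programming* 174, 195–222.
13. Sturm, J.F. (2000), Error bounds for linear matrix inequalities, *SIAM Journal on Optimization* 10, 1228–1248.
14. Wang, T. and Pang, J.-S. (1994), Global error bounds for convex quadratic inequality systems, *Optimization* 31, 1–12.
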